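# The Price of Learning a Uniform Transformer in Treatment Effects Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighting by a uniform transformer estimates the average treatment effect on the treated after making the control covariates uniform through Rosenblatt's transformation. If the transformation is known, the method is minimax optimal when the response function and density ratio are $\alpha$- and $\beta$-Hölder in the transformed coordinates. We study the same class when the transformation is unknown and $N$ unlabeled controls supplement a sample of size $n$. Suppose that the control density is $\gamma$-Hölder and bounded away from zero on $[0,1]^d$, with $d\ge3$ and $0<\alpha,\beta,\gamma\le1$. We prove that the minimax mean squared error is, up to logarithmic factors,
$$
n^{-1}+n^{-\frac{4s}{d+2s}}+\min\Big\{n^{-\frac{4s}{D+2s}},\,(n+N)^{-\frac{2s}{D+1}}\Big\},\qquad s=\alpha+\beta,\quad D=1+\frac{d-1}{\gamma}.
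$$
When $\gamma<1$ and $s<D/2$, unlabeled controls therefore do not improve the exponent until they outnumber the labeled ones by a power of $n$. We also show that, for $d\ge2$ and arbitrary $\alpha,\beta$, upper and lower bounds on the control density alone do not permit uniformly consistent estimation.

## 1 Introduction

To estimate a treatment effect from observational data, one must compare treated and control units with similar covariates. When the response function and propensity score are rough, optimal estimators make these comparisons at a very fine scale (Robins et al., 2008, 2017). It then matters in which coordinates similarity is measured.

Yu and Wang (2020) proposed measuring it after a *uniform transformer*, such as the map of Rosenblatt (1952), which replaces each covariate by its conditional rank among controls. They assume that the transformed response function and treated density have smoothness $\alpha$ and $\beta$. For a known control density, they show that the minimax mean squared error is
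$$
r_n(d)=n^{-1}+n^{-4s/(d+2s)},\qquad s=\alpha+\beta,
$$
and that a simple weighting estimator attains it. For an unknown density, they suggest learning the transformer from controls whose outcomes were not recorded, and give a sufficient number of such controls.

That guarantee assumes smoothness in the coordinates of the *estimated* transformer, whereas their minimax class is defined by the *true* one. The distinction matters because a small error in a conditional rank can destroy smoothness at the scales the estimator uses. How much of the rate $r_n(d)$ can any procedure retain on the minimax class, and how many unlabeled controls does it need?

We answer both questions for $d\ge3$ and $\alpha,\beta\le1$, when the control density is bounded away from zero and has smoothness $\gamma\in(0,1]$. Put $D=1+(d-1)/\gamma$. Up to logarithmic factors, the minimax rate with $N$ unlabeled controls is
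$$
\min\big\{r_n(D),\ r_n(d)+(n+N)^{-2s/(D+1)}\big\}.\tag{1}
$$
The first term is attained by ignoring the transformer and the second by estimating it. Our main result is the lower bound, which shows that no procedure improves on the exponent of the better of these two. For example, if $d=3$, $\alpha=\beta=1/4$ and $\gamma=1/2$, the rate stays at $n^{-1/3}$ for all $N\le n^2$. It reaches the known-transformer rate $n^{-1/2}$ only at $N=n^3$.

Earlier work on unknown covariate distributions imposes smoothness in known coordinates. This includes higher-order influence functions (Robins et al., 2008, 2009, 2017), double cross-fitting (Newey and Robins, 2018; McClean et al., 2024), and recent rough-design lower bounds for a conditional variance (Aronow and Lopatto, 2026) and a conditional treatment effect (Hou and Li, 2026). Here the density also determines the coordinates. Viewing the present model as an ordinary Hölder model gives smoothness $\alpha\gamma$ and $\beta\gamma$, and hence at best the rate $r_n(d/\gamma)$. The only previous lower bound we know for this class is $r_n(d)$.

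Estimated conditional ranks also appear as generated covariates (Imbens and Newey, 2009; Mammen et al., 2012), where the emphasis is on analyzing particular estimators. The loss of high frequencies under random shifts, which drives our lower bound, is familiar from Fan and Truong (1993) and Bigot and Gadat (2010). In our problem the shifts are spatially dependent and are partly revealed by the covariates.

Section 2 gives the setting and a warm-up example. Section 3 constructs two estimators, and Section 4 states the upper and lower bounds. Section 5 concludes. All proofs are in the Supplement.

## 2 Problem Setting and the Uniform Transformer

### 2.1 Problem Setting and Notations

Covariates lie in $[0,1]^d$ with $d\ge2$. We put $m=d-1$ and write $x=(z,t)$, where $z\in[0,1]^m$ and $t$ is the last coordinate. We observe three independent i.i.d. samples:

- $n$ labeled controls $(X,Y)$, with $X\sim f$ and $\mathbb E(Y\mid X)=\mu(X)$;
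- $n$ treated covariates with density $f_T$;
- $N\ge0$ unlabeled control covariates with density $f$.

Let $\bar N=n+N$. The target is $\theta=\int\mu f_T$, denoted $\mu_{CT}$ by Yu and Wang (2020). Under ignorability, the average treatment effect on the treated is the mean treated outcome minus $\theta$, so it has the same rates whenever treated outcomes have bounded variance. The rates also apply to a single sample with a fixed treatment probability in $(0,1)$, by conditioning on the group sizes.

The uniform transformer $\Phi$ of $f$ has components
$$
\Phi_j(x)=\mathbb P_f(X_j\le x_j\mid X_1=x_1,\dots,X_{j-1}=x_{j-1}),
$$
and $\Phi(X)$ is uniform on $[0,1]^d$ when $X\sim f$. Write
$$
\mu=g\circ\Phi,\qquad w=f_T/f=v\circ\Phi .
$$
Then $v$ is the density of the transformed treated covariates, and $\theta=\int gv$.

Let $\|\cdot\|_a$ be the Hölder norm of order $a$, including the supremum norm. Order one means Lipschitz, and $\|\cdot\|_0=\|\cdot\|_\infty$. Fix $M\ge2$, and let $\mathcal F_{\alpha,\beta,\gamma}$ consist of the models with
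$$
\|g\|_\alpha\le M,\quad \|v\|_\beta\le M,\quad \operatorname{Var}(Y\mid X)\le M,\quad \|f\|_\gamma\le M,\quad f\ge 1/M .
$$
The first three conditions are those of Yu and Wang's class $\mathcal F_{\alpha,\beta}$. The last two replace knowledge of $f$. We study
$$
\mathcal R(n,N)=\inf_{\hat\theta}\sup_{\mathcal F_{\alpha,\beta,\gamma}}\mathbb E(\hat\theta-\theta)^2 .
$$
Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,\alpha,\beta,\gamma,M$. All bounds hold for sufficiently large $n$, uniformly in $N$.

### 2.2 A Warm-Up Example

The following heuristic explains the form of (1). Let $\chi$ be smooth, with $\chi(0)=\chi(1)=0$ and $\chi=1$ on $[1/4,3/4]$. For a small function $\zeta$, consider
$$
f(z,t)=1+\zeta(z)\chi'(t),\qquad \Phi(z,t)=\big(z,\ t+\zeta(z)\chi(t)\big).\tag{2}
$$
On the *band* $1/4\le t\le3/4$, the density is one whatever $\zeta$ is, but the conditional rank is shifted by $\zeta(z)$.

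Suppose that $g$ and $v-1$ oscillate at scale $h$ inside the band, contributing about $h^s$ to $\theta$. The Hölder condition on $f$ allows shifts of size $h$ that vary freely between $z$-cubes of side $h^{1/\gamma}$. There are two natural ways to detect the contribution.

One is to estimate the shift on each cube from its $\bar Nh^{D-1}$ controls. Accuracy $h$ then requires $\bar Nh^{D+1}\gtrsim1$. The other is to compare only nearby units that share a shift. There are about $n^2h^D$ such treated–control pairs, so this requires $n^2h^{D+2s}\gtrsim1$. Both approaches fail below the scale
$$
h_*=\min\big\{n^{-2/(D+2s)},\ \bar N^{-1/(D+1)}\big\}.\tag{3}
$$
A lower bound must also exclude procedures that pool weak information about many shifts, or that use the outcomes to align different cubes.

## 3 Estimation With and Without a Transformer

Put $q_0=f$, $q_1=\mu f$ and $q_2=f_T$, so that $\theta=\int q_1q_2/q_0$. Let $q_{i,Q}$ be the average of $q_i$ over a set $Q$ of volume $|Q|$.

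Both estimators use a fixed number of disjoint groups of observations. A *fold* consists of the first $\mathrm{Poisson}(\nu)$ members of a group, where $\nu$ is half the group size. If any of these independent Poisson variables exceeds its group size, the estimator is set to zero. All estimators of $\theta$ are truncated to $[-M,M]$.

From a fold of the appropriate type, let $\hat q_{0,Q}$, $\hat q_{1,Q}$ and $\hat q_{2,Q}$ be the number of controls in $Q$, the sum of their outcomes, and the number of treated units in $Q$, each divided by $\nu|Q|$. Estimate $1/q_{0,Q}$ by
$$
\hat p_Q=\frac{\nu|Q|}{1+\#\{\text{controls of the fold in }Q\}} .
$$

### 3.1 Weighting by an Estimated Transformer

Pool half of the labeled controls with the unlabeled controls, and split the pool into two halves. Let $\delta=(\log\bar N/\bar N)^{1/(D+1)}$.

1. From the first half, form a histogram $\hat f$ whose bins have sides of order $\delta^{1/\gamma}$ in $z$ and $\delta$ in $t$. Return zero if a bin is empty. Otherwise let $\hat\Phi$ be the uniform transformer of $\hat f$.
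2. Divide $[0,1]^d$ into cubes of side $h\asymp\max\{\delta,n^{-2/(d+2s)}\}$. Their preimages under $\hat\Phi$ are the strata $Q$.
3. Return $\hat\theta_1=\sum_Q|Q|\,\hat q_{1,Q}\,\hat q_{2,Q}\,\hat p_Q$. The three factors use the remaining labeled controls, the treated units, and the second half of the pool.

Before truncation, this is a weighting estimator with nonnegative weights. It is a histogram version of Yu and Wang's estimator in which the control mass of each stratum is re-estimated.

### 3.2 Estimation on Thin Boxes

The second estimator uses no unlabeled data. Let $h=n^{-2/(D+2s')}$ with $s'=\min\{s,D/2\}$, and set
$$
e_0=\Big(\frac{\log^2n}{nh}\Big)^{1/(D-1)},\qquad e_1=\sqrt{e_0h},\qquad e_2=h .
$$
Divide the $t$-axis into equal intervals of length of order $h$. For $l=0,1,2$, let $\mathcal Q_l$ consist of the products of these same intervals with dyadic $z$-cubes of the largest side not exceeding $e_l^{1/\gamma}$. Let $\Pi_l$ denote averaging over the boxes of $\mathcal Q_l$. Put $\bar q_i=\Pi_0q_i$ and
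$$
a_0=\Pi_2q_0-\bar q_0,\qquad a_i=\Pi_2q_i-\frac{\bar q_i}{\bar q_0}\Pi_2q_0\quad(i=1,2).
$$
We approximate $\theta$ by
$$
\theta^\circ=\int\frac{\bar q_1\bar q_2}{\bar q_0}+\int\frac{a_1a_2}{\bar q_0}-\int\frac{(\Pi_1a_0)(\Pi_1a_1)(\Pi_1a_2)}{\bar q_0^{\,2}} .\tag{4}
$$
Multiplying out expresses (4) as a fixed signed sum of terms
$$
\sum_{E\in\mathcal Q_0}U_EJ_E,\qquad J_E=\sum_{Q\subset E}|Q|\,q_{i_1,Q}\cdots q_{i_k,Q}.\tag{5}
$$
Here $U_E$ is a monomial in $q_{1,E}$, $q_{2,E}$ and $1/q_{0,E}$. The inner sum runs over $\mathcal Q_2$ with $k\le2$, or over $\mathcal Q_1$ with $k\le3$.

Define $\hat\theta_2$ by replacing each factor in (5) with its estimate, using a separate fold of size of order $n$ for each position in the product. Cubic corrections of this kind go back to Kerkyacharian and Picard (1996) and Robins et al. (2008). The use of separate folds follows Newey and Robins (2018).

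## 4 Theoretical Properties

We first bound the risks of the two estimators.

**Theorem 1.** *Let $d\ge2$ and $0<\alpha,\beta,\gamma\le1$. Uniformly over $\mathcal F_{\alpha,\beta,\gamma}$,*
$$
\mathbb E(\hat\theta_1-\theta)^2\lesssim r_n(d)+\Big(\frac{\log\bar N}{\bar N}\Big)^{2s/(D+1)},\qquad \mathbb E(\hat\theta_2-\theta)^2\lesssim r_n(D).
$$

The next theorem shows that the obstruction in the warm-up example applies to every estimator. It does not require $\alpha,\beta\le1$.

**Theorem 2.** *Let $d\ge2$, $0<\gamma\le1$ and $\alpha,\beta>0$, with $|\alpha-\beta|<(d-1)/2$. Then*
$$
\mathcal R(n,N)\gtrsim r_n(d)+(\log n)^{-8s-4}\min\big\{n^{-4s/(D+2s)},\ \bar N^{-2s/(D+1)}\big\}.
$$

The models in the proof have binary outcomes, and both $f$ and $f_T/f$ tend uniformly to one. The loss is therefore unrelated to poor overlap. Since the condition on $|\alpha-\beta|$ is automatic when $d\ge3$ and $\alpha,\beta\le1$, the two theorems determine the minimax rate.

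**Corollary 1.** *Let $0<\alpha,\beta,\gamma\le1$. Suppose that $d\ge3$, or that $d=2$ and $|\alpha-\beta|<1/2$. For all $N\ge0$, $\mathcal R(n,N)$ is within a fixed power of $\log n$ of (1).*

Comparing exponents gives the value of unlabeled data. Define
$$
\tau_0=\frac{D+1}{s+D/2},\qquad \tau_1=\frac{D+1}{\max\{2s,\ s+d/2\}} .
$$

**Corollary 2.** *Assume the conditions of Corollary 1. If $\gamma=1$ or $s\ge D/2$, then $\mathcal R(n,0)\asymp r_n(d)$. Otherwise $1<\tau_0<\tau_1$, and for $N=\lfloor n^\tau\rfloor$, up to logarithmic factors,*
$$
\mathcal R(n,N)\asymp\begin{cases}n^{-4s/(D+2s)},&0\le\tau\le\tau_0,\\ N^{-2s/(D+1)},&\tau_0\le\tau\le\tau_1,\\ r_n(d),&\tau\ge\tau_1.\end{cases}
$$
*No logarithmic factor is needed when $\tau>\tau_1$.*

The number of controls needed for the known-transformer rate thus has a discontinuous exponent. For $\gamma<1$, the labeled sample suffices at $s=D/2$, while just below this value about $n^{1+1/D}$ controls are required.

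We can also compare $\tau_1$ with Corollary 2 of Yu and Wang (2020). At the usual $L^2$ rate $N^{-\gamma/(d+2\gamma)}$ for estimating $f$, their sample-size condition reads
$$
\tau>\tau_1\,\frac{s(d+2\gamma)}{d-1+2\gamma}.
$$
Consider the second case of our Corollary 2. If $s<1-1/(d+2\gamma)$, their condition admits sample sizes at which no estimator attains $r_n(d)$ on $\mathcal F_{\alpha,\beta,\gamma}$. This does not contradict their result, but it shows that their assumption of smoothness in the estimated coordinates cannot be replaced by smoothness in the true ones. If $s>1-1/(d+2\gamma)$, then $\hat\theta_1$ needs polynomially fewer controls than their condition asks for.

Finally, greater smoothness of $g$ and $v$ cannot fully compensate for a rough control density.

**Theorem 3.** *For every $d\ge2$, $\alpha,\beta>0$ and $\gamma\ge0$,*
$$
\mathcal R(n,N)\gtrsim\bar N^{-8\gamma/(4\gamma+d-1)} .
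$$

Without unlabeled data, root-$n$ estimation therefore requires $\gamma\ge(d-1)/4$, however large $\alpha$ and $\beta$ are. At $\gamma=0$ the risk stays bounded away from zero for every $N$. In particular, Theorem 3 of Yu and Wang (2020), which asserts consistency without assumptions on the control density, has no uniform counterpart on their minimax class when $d\ge2$.

## 5 Concluding Remarks

When smoothness is defined through conditional ranks, the control distribution determines which units are comparable. Under the conditions of Corollary 1, it is optimal up to logarithmic factors either to estimate those ranks or to ignore them and work in the effective dimension $D$.

We have not determined the logarithmic factors, the rate in general when $\alpha$ or $\beta$ exceeds one, or the rate when $d=2$ and $|\alpha-\beta|\ge1/2$. We do not claim that Theorem 3 is sharp for $\gamma>0$. Our estimators also use the values of the smoothness indices.

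## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bigot, J. and Gadat, S. (2010). A deconvolution approach to estimation of a common shape in a shifted curves model. *Ann. Statist.* 38, 2422–2464.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23, 11–29.

Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.* 21, 1900–1925.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Imbens, G. W. and Newey, W. K. (2009). Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica* 77, 1481–1512.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24, 485–507.

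Mammen, E., Rothe, C. and Schienle, M. (2012). Nonparametric regression with nonparametrically generated covariates. *Ann. Statist.* 40, 1132–1170.

McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3, 1305–1321.

Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Ann. Statist.* 45, 1951–1987.

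Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.* 23, 470–472.

Yu, R. and Wang, S. (2020). Treatment effects estimation by uniform transformer. arXiv:2008.03738.

---

# Supplement

## S1 Proof of Theorem 1

### S1.1 Preliminaries

*Regularity of the transformer.* Let $f_j$ be the density of the first $j$ coordinates, with $f_0=1$. Each $f_j$ is $\gamma$-Hölder with values in $[1/M,M]$, and $\Phi_j(x)=\int_0^{x_j}f_j(x_{<j},u)\,du/f_{j-1}(x_{<j})$. Thus $\Phi_j$ is Lipschitz in $x_j$ and $\gamma$-Hölder in $x_{<j}$. In particular,
$$
\|\Phi(z,t)-\Phi(z',t')\|\lesssim\|z-z'\|^\gamma+|t-t'|.\tag{S1}
$$

*Stratification.* For a finite partition into sets $Q$,
$$
\theta-\sum_Q|Q|\frac{q_{1,Q}q_{2,Q}}{q_{0,Q}}=\sum_Q\mathbb P_f(Q)\operatorname{Cov}_f\big(\mu(X),w(X)\mid X\in Q\big).\tag{S2}
$$
This is $O(h^s)$ if every $\Phi(Q)$ has diameter $O(h)$.

*Folds.* A Poisson variable exceeds its group size with probability at most $Ce^{-cn}$, and $|\theta|\le M$. We may therefore analyze the untruncated estimators, treating the folds as independent Poisson processes. Statistics from distinct folds or disjoint sets are then independent. Each $\hat q_{i,Q}$ is unbiased, with variance $O(1/(\nu|Q|))$.

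If $K\sim\mathrm{Poisson}(\lambda)$, then $\mathbb E\{\lambda/(K+1)\}=1-e^{-\lambda}$. The inequality
$$
\frac1{(K+1)^2}\le\frac1{(K+1)(K+2)}+\frac3{(K+1)(K+2)(K+3)}
$$
gives $\mathbb E\{\lambda/(K+1)\}^2\le1+3/\lambda$. Hence
$$
\mathbb E\hat p_Q=\frac{1-e^{-\nu|Q|q_{0,Q}}}{q_{0,Q}},\qquad\operatorname{Var}(\hat p_Q)\lesssim\frac1{\nu|Q|}.\tag{S3}
$$
We will use that independent variables with means $b_i$ and variances $\sigma_i^2$ have a product with variance $\prod(b_i^2+\sigma_i^2)-\prod b_i^2$.

### S1.2 The estimator $\hat\theta_1$

Every histogram bin has expected count of order $\bar N\delta^D=\delta^{-1}\log\bar N$. By Chernoff's inequality, all counts are within a factor of two of their means with probability $1-O(1/\bar N)$. On this event, $1/(2M)\le\hat f\le2M$.

Fix a coordinate $j$ and a grid cube $S$ in the preceding coordinates. For $x_{<j}\in S$ and a grid value $x_j$, the number $\hat\Phi_j(x)$ is the empirical version of $\mathbb P_f(X_j\le x_j\mid X_{<j}\in S)$. On the event above, it is based on at least $c\bar N\delta^{D-1}=c\delta^{-2}\log\bar N$ observations.

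Apply Hoeffding's inequality conditionally on which observations fall in $S$, and take a union bound. All these empirical probabilities are then within $C\delta$ of their targets, with probability $1-O(1/\bar N)$. Each target is within $C\delta$ of $\Phi_j(x)$, by Hölder continuity in $x_{<j}$. Monotonicity of $\hat\Phi_j$ and Lipschitz continuity of $\Phi_j$ in $x_j$ extend the bound between grid values. Consequently $\|\hat\Phi-\Phi\|_\infty\lesssim\delta$ outside an event that contributes $O(1/n)$ to the truncated risk.

Condition on a histogram with these properties. Each stratum has $\hat f$-mass $h^d$, so $|Q|\asymp h^d$. Each $\Phi(Q)$ has diameter $O(h)$. Moreover, $\bar N|Q|\gtrsim\bar N\delta^D=\delta^{-1}\log\bar N$. By (S2) and (S3), the bias is $O(h^s+1/n)$. Since $\operatorname{Var}(\hat p_Q)\lesssim\min\{1,1/(n|Q|)\}$, the variance is at most
$$
C\sum_Q|Q|^2\Big\{\frac1{n|Q|}+\frac1{(n|Q|)^2}\Big\}\lesssim\frac1n+\frac1{n^2h^d}.
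$$
The choice of $h$ proves the first bound.

### S1.3 The estimator $\hat\theta_2$

Decreasing $\alpha,\beta$ and enlarging $M$ if necessary, we may assume $s\le D/2$. Then
$$
e_0=h^b(\log n)^{2/(D-1)},\qquad b=\frac12+\frac{2s-1}{2(D-1)}\in(0,1].
$$
Thus $h=e_2\le e_1\le e_0\to0$, and the partitions are nested. Their box volumes satisfy
$$
\omega_0\asymp\frac{\log^2n}{n},\qquad\omega_2\asymp h^D,\qquad\omega_1^2\asymp\omega_0\omega_2 .
$$

*Bias.* Apply (S1) and (S2) to $\mathcal Q_2$. Because $\Pi_0a_i=0$ for each $i$, this gives
$$
\theta=\int\frac{\bar q_1\bar q_2}{\bar q_0}+\int\frac{a_1a_2}{\bar q_0+a_0}+O(h^s).
$$
On a box of $\mathcal Q_0$, the ratios $\bar q_1/\bar q_0$ and $\bar q_2/\bar q_0$ are weighted averages of $\mu$ and $w$. Two boxes of $\mathcal Q_2$ inside one box of $\mathcal Q_l$ differ by a translation in $z$ alone. Under that translation, $q_0,q_1,q_2$ change by $O(e_l),O(e_l^\alpha),O(e_l^\beta)$, respectively. With $(s_0,s_1,s_2)=(1,\alpha,\beta)$, it follows that
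$$
|a_i|\lesssim e_0^{s_i},\qquad|a_i-\Pi_1a_i|\lesssim e_1^{s_i}.
$$

Replacing $1/(\bar q_0+a_0)$ by $1/\bar q_0-a_0/\bar q_0^2$ costs $O(e_0^{s+2})$. In $\int a_0a_1a_2/\bar q_0^2$, write each $a_i$ as $\Pi_1a_i$ plus a residual. Terms with exactly one residual integrate to zero. Those with at least two are bounded by a constant times
$$
e_1^se_0+e_1^{1+\alpha}e_0^\beta+e_1^{1+\beta}e_0^\alpha\le3e_1^se_0,
$$
since $\alpha,\beta\le1$. Therefore
$$
|\theta-\theta^\circ|\lesssim h^s+e_0^{s+2}+e_1^se_0 .
$$

If $s>1/2$, then eventually $e_0\le h^{1/2}$ and $e_1\le h^{3/4}$. The last two terms are at most $h^s$, because $s\le2$. If $s\le1/2$, then $b\ge s$ because $D\ge2$, and both terms are at most $e_0^{s+1}\lesssim h^s$. Finally, (S3) gives $|\mathbb E\hat\theta_2-\theta^\circ|\lesssim e^{-c\log^2n}$. The total bias is $O(h^s)$.

*Variance.* Consider one term of (5), with inner boxes of volume $\omega$. We have $\mathbb E\hat U_E^2\lesssim1$, $\operatorname{Var}(\hat U_E)\lesssim1/(n|E|)$ and $|\mathbb E\hat J_E|\lesssim|E|$. If $k=0$, then $\hat J_E$ is deterministic. Otherwise
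$$
\operatorname{Var}(\hat J_E)\lesssim|E|\big(n^{-1}+n^{-k}\omega^{1-k}\big).
$$
Summing over the independent boxes $E$, and then over the finitely many terms, gives
$$
\operatorname{Var}(\hat\theta_2)\lesssim\frac1n+\frac1{n^2\omega_2}+\frac1{n^3\omega_1^2}\lesssim\frac1n+\frac1{n^2h^D}.
$$
Since $n^{-2}h^{-D}=h^{2s}$, the second bound follows. ∎

## S2 Tools for the Lower Bounds

Outcomes take the values $\pm1$ from now on. We give the three samples independent Poisson sizes with means $2n$, $2n$ and $2\bar N$. These sizes do not depend on the model, and they exceed $n,n,N$ with probability tending to one.

Suppose that $\theta$ is constant under each of two priors, with values differing by $\Delta$. Suppose also that the two mixtures in the Poisson experiment are within total variation distance $1/2$. An estimator in the original experiment yields a test in the Poisson experiment by choosing the nearer value. The two error probabilities of any test sum to at least $1/2$, so $\mathcal R(n,N)\gtrsim\Delta^2$.

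Let $P_0$ be the law of a Poisson process with finite intensity measure $\Lambda$. The likelihood ratio of the intensity $(1+u)\Lambda$ is $\mathcal L(u)=e^{-\int u\,d\Lambda}\prod_x(1+u(x))$, where the product runs over the observed points. For bounded $u_i$, the Poisson generating functional gives
$$
\mathbb E_0\prod_{i\in I}\mathcal L(u_i)=\exp\Big\{\sum_{T\subset I,\ |T|\ge2}\int\prod_{i\in T}u_i\,d\Lambda\Big\}.\tag{S4}
$$
We write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This is subadditive over products, and total variation is at most $\mathsf H$.

Comparing two random-sign mixtures is the approach of Robins et al. (2009), building on Birgé and Massart (1995). The following version allows a random function with a general dependence structure.

**Lemma 1.** *Let $G$ be a random function on a set $S$ of finite volume, with $|G|\le1$ and with $G$ and $-G$ equal in law. Suppose that for every deterministic measurable $H$ with $|H|\le1$,*
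$$
\Big\|\int_SGH\Big\|_{L^p}\le p\rho\qquad(p\ge2).\tag{S5}
$$
*Given $G$, generate independent Poisson processes on $S$ with intensities $\nu(1+AG)/2$, $\nu(1-AG)/2$ and $\nu(1\pm BG)$, where $0<A,B\le1/2$. Let $P_\pm$ be their unconditional joint law, and put $\eta=(A+B)\max\{1,\sqrt{\nu\rho}\}$. For every even $K\ge2$ there are $c_K,C_K>0$ such that $\eta\le c_K$ implies*
$$
\mathsf H^2(P_+,P_-)\le C\nu^2A^2B^2\rho^2+C_K\eta^K .
$$

*Proof.* If $\|V\|_{L^p}\le pa$ for all $p\ge2$, the exponential series and $j!\ge(j/e)^j$ give
$$
\|e^{|V|}-1\|_{L^p}\le\sum_{j\ge1}(epa)^j\le2epa\qquad\text{when }epa\le1/2.\tag{S6}
$$
Let $P_0$ correspond to $G=0$, and let $L_\pm=dP_\pm/dP_0$. Take independent copies $G_1,G_2,\dots$ of $G$. By conditioning on all but one factor, $\int\prod_{i\in T}G_i$ obeys the bound in (S5) for every nonempty finite $T$.

Put $R=\int G_1G_2$. By (S4), the symmetry of $R$, the inequality $|\sinh y|\le|y|e^{|y|}$, and (S6),
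$$
\mathbb E_0(L_+-L_-)^2=4\,\mathbb E\big[\sinh(\nu A^2R)\sinh(\nu B^2R)\big]\le C\nu^2A^2B^2\rho^2 .
$$

We next show that $L_+$ is rarely small. Let $u_i$ equal $AG_i$, $-AG_i$ and $BG_i$ on the three processes, and let $R_T=\int\prod_{i\in T}u_i\,d\Lambda$. For $|T|\ge2$,
$$
\|R_T\|_{L^p}\le p\nu\rho(A+B)^{|T|}\le p\eta^{|T|}.
$$
Expand $(L_+-1)^K$, apply (S4), and write $e^{R_T}=1+(e^{R_T}-1)$. Inclusion–exclusion gives
$$
\mathbb E_0(L_+-1)^K=\sum_{\mathcal T}\mathbb E\prod_{T\in\mathcal T}(e^{R_T}-1),
$$
where $\mathcal T$ runs over the families of sets of size at least two whose union is $\{1,\dots,K\}$. Each family has at most $2^K$ members, and their sizes sum to at least $K$. Hölder's inequality and (S6) with $p=2^K$ bound the sum by $C_K\eta^K$. Hence $P_0(L_+<1/2)\le2^KC_K\eta^K$.

The lemma follows from the pointwise inequality
$$
(\sqrt{L_+}-\sqrt{L_-})^2\le2(L_+-L_-)^2+\mathbf 1\{L_+<1/2\},
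$$
which is checked separately for $L_++L_-\ge1/2$ and $L_++L_-<1/2$. ∎

Both lower bounds use the following grid. Fix a smooth $\varphi\ge0$ that vanishes outside $(-1,1)^m$ and satisfies $\sum_{j\in\mathbb Z^m}\varphi(\cdot-j)=1$. For an integer $1/\ell$, set $\varphi_j(z)=\varphi(z/\ell-j)$ for $j\in\{0,\dots,1/\ell\}^m$.

On a grid cube of side $\ell$, only the functions indexed by its $2^m$ vertices can be nonzero. Thus at every $z$ some $\varphi_j(z)\ge2^{-m}$. Classify vertices by $j\bmod2$, and cubes by their lower corners. Within each of these $2^m$ parity classes, the sets $\{\varphi_j\ne0\}$ are disjoint, and distinct cubes share no vertex.

## S3 Proof of Theorem 2

Steps 1–4 prove the lower bound $(\log n)^{-8s-4}h_*^{2s}$, with $h_*$ as in (3). Step 5 proves the lower bound $r_n(d)$. In Steps 1–4 we may assume $\gamma<1$ and $h_*^{2s}\ge1/n$, since otherwise $h_*^{2s}\le r_n(d)$.

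Choose $k=\lceil\log n\rceil$ and integers $1/h$, $1/\ell$ with
$$
h\asymp h_*/k^2,\qquad\ell\asymp h_*^{1/\gamma}.
$$
Both $h$ and $\ell$ are bounded below by fixed powers of $1/n$, and
$$
\ell/h\to0,\qquad\bar N\ell^mh^2\lesssim1,\qquad n^2h^{2s+1}\ell^m\to0.\tag{S7}
$$

### Step 1: The priors

*The control density.* For each $\epsilon\in\{0,1\}^m$, fix a smooth $\chi_\epsilon:[0,1]\to[0,1]$ that vanishes at $0$ and $1$ and equals one on $[1/4,3/4]$. Let these functions rise and fall on separate intervals, so that their derivatives have disjoint supports. Put
$$
\phi_j(z,t)=\varphi_j(z)\chi'_{j\bmod2}(t),\qquad f=1+\sum_j\xi_j\phi_j .
$$
The sets $\{\phi_j\ne0\}$ are pairwise disjoint and lie outside the band.

Let the $\xi_j$ be independent, each a sum of $k+2$ independent uniform variables on $[-h,h]$. Their density $\pi$ is compactly supported and $k$ times continuously differentiable. Placing one derivative on each of $i$ convolution factors gives
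$$
\|\pi^{(i)}\|_{L^1}\le h^{-i}\qquad(0\le i\le k).\tag{S8}
$$
We have $\|f-1\|_\gamma\lesssim kh\ell^{-\gamma}\to0$ and $\int f(z,t)\,dt=1$. Thus $f$ is admissible, with transformer
$$
\Phi(z,t)=\Big(z,\ t+\sum_j\xi_j\varphi_j(z)\chi_{j\bmod2}(t)\Big).
$$
On the band, $f=1$ and $\Phi(z,t)=(z,t+\zeta(z))$, where $\zeta=\sum_j\xi_j\varphi_j$.

*An oscillating bump.* Let $b=\lceil\max\{\alpha,\beta\}\rceil+1$. Let $\Psi$ be the positive multiple of $(1-t^2)_+^{k+b}$ for which $\psi=\Psi^{(k)}$ has supremum norm one. Then $\psi\in C^{b-1}(\mathbb R)$ and $\int\psi=0$. Taylor's formula at $-1$ gives $|\Psi|\le2^k/k!$.

On $[-1,1]$, $\psi$ is a polynomial of degree $k+2b$. Markov's polynomial inequality, $\|P'\|_\infty\le(\deg P)^2\|P\|_\infty$ on $[-1,1]$, gives $\|\psi^{(i)}\|_\infty\lesssim k^{2i}$ for $i\le b-1$. In particular, $|\psi|\ge1/2$ on an interval of length $ck^{-2}$, so $\int\psi^2\gtrsim k^{-2}$.

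*The response and density ratio.* Partition $[0,1]^m$ into blocks $E$ of side $h$, with centers $z_E$. Let $\kappa_E(z)=\kappa((z-z_E)/h)$, where $\kappa$ is a fixed nonzero smooth function with values in $[0,1]$ and support in $[-1/4,1/4]^m$. Choose $J\asymp1/h$ points $t_i\in[0.4,0.6]$ spaced $3h$ apart. With independent uniform signs $\lambda_{E,i}$, independent of $\xi$, define
$$
W(z,u)=\sum_E\sum_{i=1}^J\lambda_{E,i}\,\kappa_E(z)\,\psi\Big(\frac{u-t_i}h\Big).
$$
The summands have disjoint supports. Hence $|W|\le1$, $\int W=0$, and $\|W\|_a\lesssim(k^2/h)^a$ for $a\in\{\alpha,\beta\}$. Also, $\int W^2\gtrsim k^{-2}$ does not depend on the signs.

For a small constant $c_0$, the two priors set
$$
g=AW,\qquad v=1\pm BW,\qquad A=c_0(h/k^2)^\alpha,\quad B=c_0(h/k^2)^\beta .
$$
Both are supported on $\mathcal F_{\alpha,\beta,\gamma}$. Their values of $\theta$ differ by
$$
2AB\int W^2\gtrsim h_*^s\,k^{-4s-2}.\tag{S9}
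$$

### Step 2: Conditioning on the data outside the band

Let $O$ denote all observations outside the band. Since $|\Phi_d(z,t)-t|\le(k+2)h\to0$, the function $W\circ\Phi$ vanishes there. Thus $O$ has the same law under both priors, and the signs are independent of $(O,\xi)$.

Given $\xi$, the pooled covariates in $O$ form a Poisson process of intensity $\nu'f$, where $\nu'=4n+2\bar N$. Their sample labels and outcomes carry no information. Because the sets $\{\phi_j\ne0\}$ are disjoint and $\int\phi_j=0$, the $\xi_j$ remain independent given $O$, with densities
$$
\pi_j(y)=\frac{\pi(y)\mathcal L_j(y)}{\int\pi\mathcal L_j},\qquad\mathcal L_j(y)=\prod_{x\in O}\big(1+y\phi_j(x)\big).
$$

We show that averaging over any one of these posteriors almost removes the bump. Put
$$
\varepsilon_j=\sup_{u\in\mathbb R,\ 2^{-m}\le a\le1}\Big|\int\psi\Big(\frac{u+ay}h\Big)\pi_j(y)\,dy\Big| .
$$
Integrating by parts $k$ times gives
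$$
\varepsilon_j\le\frac{(2^{m+1}h)^k}{k!}\,\|\pi_j^{(k)}\|_{L^1}.\tag{S10}
$$

Let $\mathbb E_y$ denote expectation over the points in $\{\phi_j\ne0\}$ when $\xi_j=y$. For $y$ in the support of $\pi$ and small $u,u'$, apply (S4) with base intensity $\nu'(1+y\phi_j)$:
$$
\mathbb E_y\frac{\mathcal L_j(y+u)\mathcal L_j(y+u')}{\mathcal L_j(y)^2}=e^{uu'I_y},\qquad I_y=\nu'\int\frac{\phi_j^2}{1+y\phi_j}\lesssim\bar N\ell^m\lesssim h^{-2}.
$$
We may compare the coefficients of $(uu')^i$, because a Poisson count has all exponential moments. This yields $\mathbb E_y\{\mathcal L_j^{(i)}(y)/\mathcal L_j(y)\}^2=i!\,I_y^i$. By Cauchy–Schwarz, for $i\le k$,
$$
\mathbb E_0|\mathcal L_j^{(i)}(y)|=\mathbb E_y\big|\mathcal L_j^{(i)}(y)/\mathcal L_j(y)\big|\le(C\sqrt k/h)^i .
$$

The normalizing constant $\int\pi\mathcal L_j$ is the marginal density of these points relative to their law at $y=0$. It therefore cancels when we average over $O$. By Leibniz's rule and (S8),
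$$
\mathbb E\|\pi_j^{(k)}\|_{L^1}=\int\mathbb E_0\big|(\pi\mathcal L_j)^{(k)}(y)\big|\,dy\le\sum_{i=0}^k\binom ki h^{-(k-i)}\Big(\frac{C\sqrt k}h\Big)^i\le\Big(\frac{C'\sqrt k}h\Big)^k .
$$
Together with (S10), this gives $\mathbb E\varepsilon_j\le(C/\sqrt k)^k$, which decays faster than every power of $1/n$. By Markov's inequality and a union bound, the event
$$
\max_j\varepsilon_j\le h\ell^{m/2}\tag{S11}
$$
has probability tending to one.

### Step 3: One block

Condition on an $O$ satisfying (S11). Fix a block $E$, and let $G$ be the restriction of $W\circ\Phi$ to $S=E\times[1/4,3/4]$. The controls with $Y=1$, the controls with $Y=-1$, and the treated units in $S$ have the law $P_\pm$ of Lemma 1, with $\nu=2n$. The signs make $G$ symmetric. It remains to verify (S5).

For $|H|\le1$, write $\int GH=\sum_i\lambda_{E,i}V_i$, where
$$
V_i=\int_S\kappa_E(z)\,\psi\Big(\frac{t+\zeta(z)-t_i}h\Big)H(z,t)\,dz\,dt .
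$$
At each $z$, integrate first over a $\xi_j$ with $\varphi_j(z)\ge2^{-m}$. By (S11),
$$
|\mathbb EV_i|\le h^{m+1}\ell^{m/2}\le h(h\ell)^{m/2}.
$$

Now split $V_i$ over the $O((h/\ell)^m)$ grid cubes of side $\ell$ that meet $E$. Each piece is at most $2h\ell^m$ in absolute value and depends only on the $\xi_j$ at the vertices of its cube. Pieces in one parity class are independent. Hoeffding's inequality, applied to each class, gives
$$
\|V_i\|_{L^p}\lesssim\sqrt p\,h(h\ell)^{m/2}\qquad(p\ge2).
$$
Khintchine's inequality for the signs, followed by Minkowski's inequality, yields
$$
\Big\|\int GH\Big\|_{L^p}\lesssim\sqrt p\Big(\sum_{i=1}^J\|V_i\|_{L^p}^2\Big)^{1/2}\lesssim p\,h^{1/2}(h\ell)^{m/2}.
$$
Thus (S5) holds with $\rho^2=Ch^{m+1}\ell^m$.

### Step 4: All blocks

The supports of distinct $\kappa_E$ are separated by at least $h/2>2\ell$ in some coordinate, so they involve disjoint sets of $\xi_j$. The blocks are therefore independent given $O$. Unlabeled controls inside the band have constant intensity and carry no information.

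Since $\ell^m\asymp h_*^{D-1}$ and $n\le h_*^{-(D+2s)/2}$, we have $n\rho\lesssim h_*^{m/2-s}$. With $a=\min\{\alpha,\beta\}$, the parameter of Lemma 1 satisfies
$$
\eta^2\lesssim h_*^{2a}+h_*^{m/2-|\alpha-\beta|}.\tag{S12}
$$
Both exponents are positive by assumption. We can therefore choose a fixed even $K$ such that $h^{-m}\eta^K\to0$.

Summing Lemma 1 over the $h^{-m}$ blocks bounds the conditional squared Hellinger distance by
$$
Cn^2A^2B^2h\ell^m+C_Kh^{-m}\eta^K .
$$
By (S7), this tends to zero uniformly on (S11). Since $O$ has the same law under both priors, the total variation distance between the full mixtures tends to zero. Now (S9) gives $\mathcal R(n,N)\gtrsim h_*^{2s}(\log n)^{-8s-4}$.

### Step 5: The known-transformer term

The bound $r_n(d)$ is that of Robins et al. (2009) and Yu and Wang (2020). We include the argument for completeness.

Take $f=1$, $k=1$ and $h\asymp n^{-2/(d+2s)}$ in the construction above. Each $V_i$ is now deterministic, with $|V_i|\le2h^{m+1}$. Thus (S5) holds with $\rho^2=Ch^{2m+1}$, and (S12) holds with $h$ in place of $h_*$. The total squared Hellinger distance is at most $Cc_0^4n^2h^{d+2s}+o(1)$, which is below $1/4$ for small $c_0$. The separation is of order $h^s$, giving the lower bound $n^{-4s/(d+2s)}$.

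Finally, the two models with $f=v=1$ and $g=\pm c/\sqrt n$ give the lower bound $1/n$. ∎

## S4 Proof of Theorem 3

Choose an integer $1/\ell$ with $\ell\asymp\bar N^{-2/(4\gamma+m)}$, and let $\sigma=c_0\ell^\gamma$ for a small constant $c_0$.

*A shift with the same law at every point.* Let $\xi_j$, $j\in\mathbb Z^m$, be independent with a fixed smooth, compactly supported density. Put
$$
T(z)=\sum_j\xi_j\varphi(z-j),\qquad F(y,z)=\mathbb P(T(z)\le y).
$$
The function $F$ is periodic in $z$. It is also smooth in $(y,z)$: near any $z$, one coefficient $\varphi(z-j)$ is bounded below, and we can condition on the remaining variables. Define
$$
\zeta(z)=\sigma\big\{2F\big(T(z/\ell),z/\ell\big)-1\big\}.
$$
For every $z$, $\zeta(z)$ is uniform on $[-\sigma,\sigma]$. On each grid cube, $\zeta$ depends only on the $\xi_j$ at its vertices. Moreover, $\|\zeta\|_\gamma\le C\sigma\ell^{-\gamma}=Cc_0$.

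*The two hypotheses.* Fix a nonzero smooth function $W$ supported in $[0.4,0.6]$, with $\int W=0$ and $\|W\|_\alpha,\|W\|_\beta\le1/4$. Under the first prior, let $f$ be given by (2) with $0\le\chi\le1$, and set $g(u)=W(u_d)$ and $v(u)=1+W(u_d)$. For small $c_0$, these models lie in $\mathcal F_{\alpha,\beta,\gamma}$, and $\theta=\int W^2$.

The second hypothesis is the single model with $f=1$, $g(u)=W_\sigma(u_d)$ and $v(u)=1+W_\sigma(u_d)$, where $W_\sigma$ is the convolution of $W$ with the uniform density on $[-\sigma,\sigma]$. Convolution does not increase Hölder norms, so this model is admissible. By Plancherel's identity, the two values of $\theta$ differ by
$$
\frac1{2\pi}\int|\hat W(\omega)|^2\Big\{1-\frac{\sin^2(\sigma\omega)}{(\sigma\omega)^2}\Big\}d\omega\gtrsim\sigma^2 .
$$

*The distance between the hypotheses.* Under the first prior, $W(\Phi_d)$ vanishes outside the band, and $f=1$ inside it. The intensities of labeled controls with outcome $y$, of treated units, and of unlabeled controls are therefore
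$$
n\{1+\zeta\chi'+yW(t+\zeta)\},\qquad2n\{1+\zeta\chi'+W(t+\zeta)\},\qquad2\bar N\{1+\zeta\chi'\}.
$$
Their prior means are exactly the intensities under the second hypothesis. Call the latter measure $\Lambda$, and write the random intensity as $(1+u)\Lambda$. Then $\mathbb Eu=0$ pointwise and $|u|\le C\sigma$.

By (S4), the chi-squared divergence between the hypotheses equals $\mathbb E\exp(\int uu'\,d\Lambda)-1$, where $u'$ is an independent copy of $u$. The integral is a sum over $\ell^{-m}$ grid cubes of centered terms bounded by $C\bar N\sigma^2\ell^m$. These terms are independent within each parity class. Hölder's inequality across classes and Hoeffding's lemma within them bound the divergence by
$$
\exp(C\bar N^2\sigma^4\ell^m)-1\le\exp(C'c_0^4)-1 .
$$
For small $c_0$, the total variation distance is at most $1/2$. Hence
$$
\mathcal R(n,N)\gtrsim\sigma^4\asymp\bar N^{-8\gamma/(4\gamma+d-1)}.\qquad∎
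$$
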